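\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{The L-curve governs the complexity of globally solving Tikhonov regularized total least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The L-curve and the complexity of regularized total least squares}
\institute{}
\maketitle

\begin{abstract}
The Tikhonov regularized total least squares problem is nonconvex. The branch-and-bound algorithm of Xia, Wang and Yang solves it globally to accuracy $\epsilon$ with $O(1/\sqrt\epsilon)$ trust region subproblems under a differentiability assumption, yet it never needed more than twenty in their experiments. We show that the cost is governed by a number $R\ge1$ which measures the radius of curvature of the L-curve at the chosen regularization parameter $\rho$. The unmodified algorithm stops after $O(\sqrt R\log(1/\epsilon))$ subproblems. A new matrix-free algorithm needs $O(\sqrt{R/\epsilon}\,\log(n/\epsilon))$ matrix-vector products, which is $\sqrt R$ times the standard bound for a single subproblem. For arbitrary data, $R$ exceeds $t$ only on a set of parameters of measure at most $8/t$. Hence branch-and-bound converges linearly to the global minimum for almost every $\rho$, with dimension-free estimates. We also prove matching lower bounds for all randomized methods. Averaged over $\rho$ in a window of relative length $\sigma\in[\epsilon,1]$, the complexity is $\Theta(\sigma^{-1/2}\log(2\sigma/\epsilon))$ subproblems and $\Theta((\sigma\epsilon)^{-1/2}\log n)$ products, once the dimension $n$ is polynomially large in $1/\epsilon$.
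\end{abstract}

\section{Introduction}
Total least squares \cite{GV80} fits a linear system $Ax\approx b$ in which both $A$ and $b$ contain errors. Adding a Tikhonov penalty and eliminating the corrections to $A$ and $b$ leads to the problem \cite{BB06}
\[
({\rm P})\qquad v(\rho):=\inf_{x\in\mathbb R^n}\left\{F(x):=\frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2\right\},
\]
where $\rho>0$ and $L$ has full row rank. Beck and Ben-Tal \cite{BB06} proved that the infimum is attained if
\begin{equation}\label{as}
L\ \hbox{is square,}\quad\hbox{or}\quad l_2:=\lambda_{\min}\big([AF_0~\,b]^T[AF_0~\,b]\big)<l_1:=\lambda_{\min}(F_0^TA^TAF_0),
\end{equation}
where the columns of $F_0$ are an orthonormal basis of the null space of $L$. They also reduced (P) to the univariate problem
\[
({\rm PM})\qquad \min_{\alpha\ge1}\Big\{\cG(\alpha):=\min_{\|x\|^2=\alpha-1}F(x)\Big\}.
\]
One value of $\cG$ costs one trust region subproblem (TRS).

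For $L=I$ the function $\cG$ is unimodal \cite{BB06} and (P) has a convex reformulation \cite{YXWP18}. For general $L$ there are local non-global minimizers. The bisection method of \cite{BB06} and the large-scale projection methods of \cite{LV13} solve first-order conditions and do not certify global optimality. General algorithms for a fixed number of quadratic constraints \cite{Bi16} run in polynomial time, but are not meant for large problems. The recent paper \cite{NN26} studies attainment when $L^TL$ is singular.

Xia, Wang and Yang \cite{XWY18} gave a practical global method for (PM), the branch-and-bound algorithm BTD; see \cite{WX19} for a related problem on the sphere. They proved that BTD takes $O(1/\epsilon)$ iterations, and $O(1/\sqrt\epsilon)$ iterations under a condition that makes $\cG$ differentiable. With $\epsilon=10^{-6}$ they observed at most twenty iterations, for every dimension and noise level tested. In those tests $\rho$ was taken at the corner of the L-curve \cite{HO93}. This leaves a basic question open: how much more does a certified global solution of (P) cost than one (TRS)?

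We answer this question, and the answer is expressed by the L-curve. Absorbing a factor of $\rho$ into $L$ and dividing the data by a common number, we can bring any range $[\rho_0,2\rho_0]$ of parameters to the form
\begin{equation}\label{norm}
\|A\|\le1,\quad\|b\|\le1,\quad\|L\|\le1,\quad\rho\in[1,2],
\end{equation}
which we assume from now on. For $0\le\epsilon\le1$ define
\begin{equation}\label{R}
R_\epsilon(\rho):=\inf\big\{R\ge1:\ 2v(\rho)-v(\rho-t)-v(\rho+t)\le Rt^2+\epsilon\ \ \forall\,t\in(0,\tfrac12]\big\}.
\end{equation}
Where $v$ is smooth, the solution of (P) has penalty $\|Lx\|^2=v'(\rho)$ and fractional residual $v(\rho)-\rho v'(\rho)$. These two numbers trace the L-curve in linear scale, and its radius of curvature is $(1+\rho^2)^{3/2}|v''(\rho)|$. Thus $R_\epsilon(\rho)$ is essentially the largest average of this radius around $\rho$, seen at resolution $\epsilon$. It is large only near an almost straight piece of the curve.

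Our results are as follows, with $R=R_\epsilon(\rho)$. The constants depend only on a conditioning parameter $\chi$ defined in Section 2, and not on the dimension.
\begin{enumerate}
\item BTD stops after $O(\sqrt R\log(2/(R\epsilon)))$ subproblems (Theorem \ref{thm:btd}). Neither unimodality nor differentiability of $\cG$ is assumed.
\item A new algorithm solves (P) with $O(\sqrt{R/\epsilon}\log(2n/\epsilon))$ matrix-vector products (Theorem \ref{thm:mf}). Neither algorithm needs to know $R$.
\item For all data, the set of $\rho$ with $R_0(\rho)>t$ has measure at most $8/t$ (Proposition \ref{prop:weak}). So for, say, $99\%$ of the parameters, the global problem obeys the same bound on products as one (TRS).
\item Both bounds are optimal among randomized methods, as functions of $R$ and on average over windows of parameters (Theorem \ref{thm:low} and Corollary \ref{cor:tight}).
\end{enumerate}

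Averaging over $\rho$ is a form of smoothed analysis \cite{ST04} in which only one scalar is random. It is known that a generic linear perturbation in all variables produces nondegenerate minimizers \cite{DL11}. Here one scalar suffices because of an inequality special to (P), Lemma \ref{lem:key}. Counting iterations by an integral goes back to the analysis of Piyavskii's method \cite{HJL91}, and the role of second-order bounds is known from the cluster problem \cite{DK94}. Lower bounds on matrix-vector products are known for eigenvectors \cite{SER18} and linear systems \cite{DEM26}. From \cite{SER18} we take the idea of hiding a vector in a Gaussian matrix. The additional difficulty here is to show that products cannot be shared among different values of $\alpha$.

Section 2 recalls BTD. Section 3 bounds the norm of a nearly optimal solution. Section 4 analyzes the two algorithms, and Section 5 proves the lower bounds. Section 6 concludes.

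We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\rm F}$ for the Frobenius norm. We put $v=v(\rho)$, $H=\rho L^TL$, $g(x)=\|x\|^2+1$ and $h(x)=x^THx$. A point $x$ with $F(x)\le v+\epsilon$, or a number $\alpha$ with $\cG(\alpha)\le v+\epsilon$, is a global $\epsilon$-approximation solution. The letters $C,c$ denote positive constants which may change from line to line. They, and the constants in $O(\cdot)$, depend at most on $\chi$.

\section{The branch-and-bound algorithm}
Let $\chi\ge2$ and $\cI:=[1+1/\chi,\chi]$. We call an instance satisfying (\ref{norm}) \emph{$\chi$-regular} if it has a global minimizer $x^*$ with $\alpha^*:=g(x^*)\in\cI$, and
\begin{equation}\label{reg}
A^TA+\chi L^TL\succeq(v+1/\chi)I.
\end{equation}
In Sections 2--4 the instance is $\chi$-regular unless stated otherwise, and BTD starts from an interval with $\alpha^*\in[\alpha_{\min},\alpha_{\max}]\subseteq\cI$.

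\begin{rem}
This only quantifies the hypotheses of the main complexity theorem of \cite{XWY18}, namely (\ref{as}) and $A^Tb\ne0$. The closed-form bounds in \cite[Section 3]{XWY18} control $\alpha_{\min}-1$ from below and $\alpha_{\max}$ from above in terms of $\|A^Tb\|$, $\lambda_{\min}(LL^T)$ and $l_1-l_2$. The same quantities control (\ref{reg}). This is clear for square $L$, since $v\le1$. Otherwise $v\le l_2$ by \cite{BB06}. Put $\gamma=(l_1-l_2)/2$ and split $x=x_0+x_1$ orthogonally, with $x_0$ its projection on the null space of $L$. Then
\[
\|Ax\|^2-(l_2+\gamma)\|x\|^2\ge\gamma\|x_0\|^2-2\|x_0\|\|x_1\|-\|x_1\|^2\ge-\frac{1+1/\gamma}{\lambda_{\min}(LL^T)}\|Lx\|^2 .
\]
\end{rem}

\begin{thm}[\cite{MS83}, see also \cite{BB06}]\label{thm:trs}
Let $\alpha>1$ and $Q_\alpha=A^TA/\alpha+H$. A point $x(\alpha)$ with $\|x(\alpha)\|^2=\alpha-1$ attains $\cG(\alpha)$ if and only if, for some $\lambda(\alpha)\in\mathbb R$,
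\[
(Q_\alpha-\lambda(\alpha)I)x(\alpha)=A^Tb/\alpha,\qquad Q_\alpha-\lambda(\alpha)I\succeq0 .
\]
\end{thm}
We write $\mu(\alpha):=\alpha\lambda(\alpha)$.

\begin{thm}[\cite{XWY18}]\label{thm:under}
Let $1<\alpha_1<\alpha_2$ and
\[
\underline{\cG}(\alpha)=c_1\alpha+\frac{c_2}{\alpha}+c_3,\qquad c_1=\frac{\mu(\alpha_2)-\mu(\alpha_1)}{\alpha_2-\alpha_1},
\]
where $c_2,c_3$ are determined by $\underline{\cG}(\alpha_i)=\cG(\alpha_i)$, $i=1,2$. Then $\underline{\cG}\le\cG$ on $[\alpha_1,\alpha_2]$. The minimum of $\underline{\cG}$ on this interval is attained at $\widetilde\alpha=\sqrt{c_2/c_1}$ if $c_1,c_2>0$ and $\widetilde\alpha\in(\alpha_1,\alpha_2)$, and at an endpoint otherwise.
\end{thm}

\begin{center}
\fbox{\parbox{0.94\linewidth}{
{\bf Algorithm BTD \cite{XWY18}}\\
1. Solve (TRS) at $\alpha_{\min}$ and $\alpha_{\max}$, and at the point $\widetilde\alpha$ of this interval if it is an interior minimizer.\\
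2. The evaluated points partition $[\alpha_{\min},\alpha_{\max}]$. Let $UB$ be the least computed value of $\cG$. Select a subinterval on which $\min\underline{\cG}$ is least, and call this value $LB$.\\
3. If $LB\ge UB-\epsilon$, output the best evaluated point. Otherwise solve (TRS) at the point $\widetilde\alpha$ of the selected subinterval and return to Step 2.}}
\end{center}

The implementation in \cite{XWY18} discards subintervals whose bound is at least $UB-\epsilon$. This changes no iterate, since $UB$ never increases. We shall need the following elementary estimates.

\begin{lem}\label{lem:lip}
The function $e(\alpha):=\sqrt{\cG(\alpha)-v}$ is Lipschitz on $\cI$, with a constant $\ell\ge1$ depending only on $\chi$. Moreover,
\begin{equation}\label{muh}
|\mu(\alpha)+h(x(\alpha))-v|\le Ce(\alpha),\qquad|\mu(\alpha)|\le C\qquad(\alpha\in\cI).
\end{equation}
\end{lem}
\begin{proof}
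Let $p(x)=\|Ax-b\|^2$. We have $p\le2g$, the gradients of $p$ and $g$ are $O(\sqrt g)$, and their Hessians are bounded. Hence $\|\nabla^2F\|\le C$ on $\mathbb R^n$. A gradient step cannot bring $F$ below $v$, so $\|\nabla F\|^2\le2C(F-v)$. Thus $\sqrt{F-v}$ is Lipschitz on $\mathbb R^n$. Rescaling $x(\alpha)$ to the sphere of radius $\sqrt{\alpha'-1}$ moves it by $O(|\alpha-\alpha'|)$, which proves the first claim. By Theorem \ref{thm:trs}, at $x=x(\alpha)$,
\[
\nabla F(x)=\frac2\alpha\big(\mu(\alpha)+h(x)-\cG(\alpha)\big)x .
\]
Since $\|x\|^2\ge1/\chi$, and $h(x)$ and $\cG(\alpha)$ are bounded, (\ref{muh}) follows.\qed
\end{proof}

\section{Bounds on the norm of any nearly optimal solution}
Lemma \ref{lem:lip} gives $\cG(\alpha)-v\le\ell^2(\alpha-\alpha^*)^2$. In this section we prove a converse that holds on all of $\cI$, however many local minimizers $\cG$ has.

\subsection{A bound in terms of the penalty}
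Varying $\rho$ gives information about $\|Lx\|$, whereas BTD branches on $\|x\|$. The next lemma links the two, even when $L$ has a null space.

\begin{lem}\label{lem:key}
If $g(x)\le\chi$, then
\[
|g(x)-g(x^*)|\le8\chi^2|h(x)-h(x^*)|+3\chi^{3/2}\sqrt{F(x)-v}.
\]
\end{lem}
\begin{proof}
The quartic polynomial $f:=g\cdot(F-v)$ is nonnegative, and it vanishes with its gradient at $x^*$. Let $d=x-x^*\ne0$, $\Delta_g=g(x)-g(x^*)$ and $\Delta_h=h(x)-h(x^*)$. The difference $f-\Delta_g\Delta_h$ is quadratic in $x$ and also vanishes with its gradient at $x^*$. Therefore
\begin{equation}\label{id}
f(x)=d^TMd+\Delta_g\Delta_h,\qquad M=A^TA+(h(x^*)-v)I+g(x^*)H .
\end{equation}
Put $D=\|d\|^2$ and $E=d^THd$. Replacing $d$ by $td$ replaces $\Delta_g$ by $t(\Delta_g+(t-1)D)$ and $\Delta_h$ by $t(\Delta_h+(t-1)E)$. So, for all real $t$,
\[
0\le f(x^*+td)=t^2\big[f(x)+(t-1)(E\Delta_g+D\Delta_h)+(t-1)^2DE\big].
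\]
The bracket has a nonpositive discriminant, that is,
\[
|E\Delta_g+D\Delta_h|\le2\sqrt{DEf(x)}.
\]
If $E\ge D/(2\chi^2)$, this yields $|\Delta_g|\le2\chi^2|\Delta_h|+\chi\sqrt{8f(x)}$.

If $E<D/(2\chi^2)$, then (\ref{reg}) and $\rho\ge1$ give $d^TMd\ge D/\chi-\chi E\ge D/(2\chi)$. Since $\Delta_g=d^T(x+x^*)$, we get from (\ref{id}) that
\[
\Delta_g^2\le4\chi D\le8\chi^2\big(f(x)+|\Delta_g||\Delta_h|\big).
\]
Hence $|\Delta_g|\le8\chi^2|\Delta_h|+\chi\sqrt{8f(x)}$. In both cases we finish with $f(x)\le\chi(F(x)-v)$.\qed
\end{proof}

\subsection{A bound in terms of the L-curve}
\begin{thm}\label{thm:growth}
Let $0<\epsilon\le1$ and $R=R_\epsilon(\rho)$. For every $\alpha\in\cI$,
\[
(\alpha-\alpha^*)^2\le CR\,(\cG(\alpha)-v+\epsilon).
\]
\end{thm}
\begin{proof}
Let $\eta=\cG(\alpha)-v+\epsilon$ and $t=\sqrt{\eta/R}$. If $t>1/2$, then $R\eta>1/4$ and the claim is trivial. Let $t\le1/2$. Any $x$ with $F(x)\le v+\eta$ satisfies $v(\rho\pm t)\le v+\eta\pm t\|Lx\|^2$, so
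\[
\frac{v(\rho+t)-v-\eta}{t}\le\|Lx\|^2\le\frac{v-v(\rho-t)+\eta}{t}.
\]
By (\ref{R}), this interval has length at most $(Rt^2+\epsilon+2\eta)/t\le4\sqrt{R\eta}$. It contains both $\|Lx(\alpha)\|^2$ and $\|Lx^*\|^2$. Now apply Lemma \ref{lem:key} to $x(\alpha)$.\qed
\end{proof}

\begin{prop}\label{prop:weak}
For any data satisfying (\ref{norm}), regular or not, $R_\epsilon\le\min\{R_0,1/\epsilon\}$ and
\[
{\rm meas}\{\rho\in[1,2]:R_0(\rho)>s\}\le8/s\qquad(s\ge1).
\]
In particular, the mean of $\sqrt{R_0}$ over any subinterval of length $\sigma$ is at most $6/\sqrt\sigma$.
\end{prop}
\begin{proof}
On $(0,\infty)$ the function $v$ is concave and nondecreasing, with values in $[0,1]$. So its slopes on $[1/2,\infty)$ lie in $[0,2]$. The second difference in (\ref{R}) is therefore at most $2t\le t^2/\epsilon+\epsilon$, which gives the first claim.

The second claim is the Hardy--Littlewood maximal inequality for the measure $\nu=-v''$, whose mass on $(1/2,\infty)$ is at most $2$. Indeed, the second difference equals $\int(t-|u-\rho|)_+\,d\nu(u)$. If $R_0(\rho)>s$, then $\rho$ is the center of an open interval $J\subset(1/2,\infty)$ with $|J|<2\nu(J)/s$. Any compact set of such $\rho$ is covered by finitely many of these intervals, with no point covered more than twice. Its measure is thus at most $8/s$. Finally, the mean of $\sqrt{R_0}$ is at most $\int_0^\infty\min\{1,8/(\sigma u^2)\}\,du=2\sqrt{8/\sigma}$.\qed
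\end{proof}

\section{Complexity of two global algorithms}
In this section $0<\epsilon\le1$ and $R=R_\epsilon(\rho)$.

\subsection{The number of iterations of BTD}
The error of $\underline{\cG}$ depends on $c_1$, a difference quotient of the multiplier, for which we have no a priori bound. It turns out that $c_1$ is bounded on every interval that BTD selects.

\begin{lem}\label{lem:c1}
Let $[\alpha_1,\alpha_2]\subseteq\cI$. Suppose that $c_1,c_2>0$, $\widetilde\alpha\in(\alpha_1,\alpha_2)$ and $\underline{\cG}(\widetilde\alpha)\le v$. Then $c_1\le C$.
\end{lem}
\begin{proof}
Let $\Delta=\alpha_2-\alpha_1$, $x_i=x(\alpha_i)$ and $d=x_2-x_1$. Since $c_2=c_1\widetilde\alpha^2$,
\begin{equation}\label{gap}
e(\alpha_i)^2\le\cG(\alpha_i)-\underline{\cG}(\widetilde\alpha)=c_1(\alpha_i-\widetilde\alpha)^2/\alpha_i\le c_1\Delta^2 .
\end{equation}
Applying (\ref{muh}) at both endpoints, we obtain
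\begin{equation}\label{dh}
h(x_1)-h(x_2)\le(c_1+C\sqrt{c_1})\Delta .
\end{equation}
The matrices $M_i=A^TA+\alpha_iH-\mu(\alpha_i)I$ satisfy $0\preceq M_i\preceq CI$ and $M_ix_i=A^Tb$. Also $M_1-M_2=\Delta(c_1I-H)$. Hence
\[
M_2d=\Delta(c_1I-H)x_1,\qquad M_1d=\Delta(c_1I-H)x_2 .
\]
Adding these equations and using (\ref{dh}) gives
\[
d^T(M_1+M_2)d=\Delta\big(c_1\Delta+h(x_1)-h(x_2)\big)\le\Delta^2(2c_1+C\sqrt{c_1}).
\]
We may assume $c_1\ge2\ge\|H\|$. Then
\[
\Delta^2(c_1-2)^2/\chi\le\|M_2d\|^2\le\|M_2\|\,d^TM_2d\le C\Delta^2(c_1+\sqrt{c_1}),
\]
which bounds $c_1$.\qed
\end{proof}

\begin{thm}\label{thm:btd}
BTD returns a global $\epsilon$-approximation solution after solving at most $C\sqrt R\,\log\big(2/(R\epsilon)\big)$ trust region subproblems.
\end{thm}
\begin{proof}
Let $\phi(\alpha)=\sqrt\epsilon+e(\alpha)$. Suppose Step 3 splits $[\alpha_1,\alpha_2]$. The partition covers $\alpha^*$, so $LB\le v$. Also $LB<UB-\epsilon$, so the minimum of $\underline{\cG}$ is not at an endpoint, and Lemma \ref{lem:c1} applies. Let $\alpha_i$ be the endpoint nearest to $\widetilde\alpha$, at distance $\vartheta$. By (\ref{gap}),
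\[
\max\{\epsilon,e(\alpha_i)^2\}\le\cG(\alpha_i)-LB\le C\vartheta^2 .
\]
Lemma \ref{lem:lip} then gives $\phi(\widetilde\alpha)\le C\vartheta$.

Now $\vartheta$ is the distance from $\widetilde\alpha$ to the set of all earlier points, and $\phi$ is $\ell$-Lipschitz. So there is a constant $C_1\ge\ell$ such that any two points $a,a'$ created in Step 3 satisfy $\max\{\phi(a),\phi(a')\}\le C_1|a-a'|$, and each such $a$ is at least $\phi(a)/C_1$ away from the ends of $\cI$. The open intervals with centers $a$ and radii $\phi(a)/(2C_1)$ are therefore disjoint subsets of $\cI$. On each of them $\phi\le\frac32\phi(a)$, so the integral of $1/\phi$ over it is at least $2/(3C_1)$. By Theorem \ref{thm:growth}, the number of subproblems is at most
\[
3+C\int_{\cI}\frac{d\alpha}{\phi(\alpha)}\le3+C\int_{\cI}\frac{d\alpha}{\sqrt\epsilon+|\alpha-\alpha^*|/\sqrt R}\le3+C\sqrt R\log\Big(1+\frac{\chi}{\sqrt{R\epsilon}}\Big).
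\]
Since $1\le R\le1/\epsilon$, this proves the bound. At termination, $UB\le LB+\epsilon\le v+\epsilon$.\qed
\end{proof}

\subsection{A matrix-free algorithm}
We now count products of $A$, $A^T$, $L$ and $L^T$ with vectors. The following subroutine is known \cite{HK17,WX17}; see also \cite{CD18,HK16}. We include the argument for the spherical constraint.

\begin{lem}\label{lem:solver}
Let $\alpha\in\cI$, $\eta>0$ and $0<p<1$. With $O((1+\eta^{-1/2})\log(2n/p))$ products one can compute a point $x$ with $g(x)=\alpha$, and its value $F(x)$, such that $F(x)\le\cG(\alpha)+\eta$ with probability at least $1-p$.
\end{lem}
\begin{proof}
Put $\eta'=\eta/(1+4\chi)$. Within the stated budget, the randomized Lanczos method \cite{KW92} applied to $3I-Q_\alpha$ finds a unit vector $z$ with $z^TQ_\alpha z\le\lambda_{\min}(Q_\alpha)+\eta'$, with probability at least $1-p$. In that case
\[
q(x)=x^T\big(Q_\alpha-(z^TQ_\alpha z-\eta')I\big)x-2b^TAx/\alpha
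\]
is convex. It differs from $F$ by a constant on the sphere $g=\alpha$. The accelerated gradient method \cite{Ne04} finds an $\eta'$-minimizer $y$ of $q$ on the ball $g\le\alpha$ in $O(1+\eta^{-1/2})$ steps. Choose $t$ with $g(y+tz)=\alpha$ and $t\,z^T\nabla q(y)\le0$. Then $q(y+tz)\le q(y)+t^2\eta'\le q(y)+4\chi\eta'$, and we take $x=y+tz$.\qed
\end{proof}

Let $\Gamma_k$ be the uniform grid on $\cI$ with mesh $\delta_k=2^{-k}|\cI|$. The algorithm eliminates grid points successively and solves the subproblems only as accurately as the current mesh requires.

\begin{center}
\fbox{\parbox{0.94\linewidth}{
{\bf Algorithm MF}\\
1. Put $\eta_k=(\ell\delta_k)^2$. Let $K$ be the least $k\ge0$ with $2\eta_k\le\epsilon$. Set $S_0=\Gamma_0$.\\
2. For $k=0,\dots,K$:\\
\hspace*{1em}(a) For each $\alpha\in S_k$ compute $x_\alpha$ by Lemma \ref{lem:solver}, with $\eta=\eta_k$ and $p=\epsilon/(3K+3)$.\\
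\hspace*{1em}(b) Keep those $\alpha$ for which $F(x_\alpha)\le\min_{\alpha'\in S_k}F(x_{\alpha'})+2\eta_k$.\\
\hspace*{1em}(c) Let $S_{k+1}$ consist of the points of $\Gamma_{k+1}$ within $\delta_k$ of a kept point.\\
3. Output the best $x_\alpha$ of level $K$.}}
\end{center}

\begin{thm}\label{thm:mf}
Algorithm MF returns a global $\epsilon$-approximation solution with probability at least $1-\epsilon/3$. Its expected number of products is at most $C\sqrt{R/\epsilon}\,\log(2n/\epsilon)$.
\end{thm}
\begin{proof}
Let $a_k$ be a point of $\Gamma_k$ nearest to $\alpha^*$. Then $\cG(a_k)\le v+\eta_k$ and $|a_{k+1}-a_k|\le\delta_k$. With probability at least $1-\epsilon/3$, there is no level $k$ at which a call at $a_k$ is made and fails. Assume this event. If $a_k\in S_k$, then $F(x_{a_k})\le v+2\eta_k$. All values of $F$ are at least $v$, so $a_k$ is kept and $a_{k+1}\in S_{k+1}$. By induction, the output has value at most $v+2\eta_K\le v+\epsilon$.

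Every point kept at a level $k<K$ has $\cG(\alpha)\le v+4\eta_k$, and $\epsilon<2\eta_k$. By Theorem \ref{thm:growth} it lies within $C\sqrt R\,\delta_k$ of $\alpha^*$. Thus $|S_k|\le C\sqrt R$ for all $k\le K$. A call at level $k$ costs $O(2^k\log(2n/\epsilon))$ products, and $2^K=O(\epsilon^{-1/2})$. Summing over $k$ gives the stated bound. On the complementary event, $|S_k|\le2^k+1$ bounds the cost by $O(\epsilon^{-1}\log(2n/\epsilon))$. This adds only $O(\log(2n/\epsilon))$ to the expectation.\qed
\end{proof}

\begin{cor}\label{cor:avg}
Let the data be $\chi$-regular for all $\rho\in[1,2]$.
\begin{enumerate}
\item[(i)] Let $t\ge1$. Outside a set of parameters of measure at most $8/t^2$, and for all $\epsilon$ simultaneously, BTD solves $O(t\log(2/\epsilon))$ subproblems and MF uses $O(t\epsilon^{-1/2}\log(2n/\epsilon))$ products in expectation.
\item[(ii)] If $\rho$ is uniform on a subinterval of length $\sigma\ge\epsilon$, the expected costs are $O(\sigma^{-1/2}\log(2\sigma/\epsilon))$ subproblems and $O((\sigma\epsilon)^{-1/2}\log(2n/\epsilon))$ products.
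\end{enumerate}
\end{cor}
\begin{proof}
Combine Proposition \ref{prop:weak} with Theorems \ref{thm:btd} and \ref{thm:mf}. For the first bound in (ii), the bound of Theorem \ref{thm:btd} is within a constant factor of $u\log(1+1/(u\sqrt\epsilon))$, where $u=\sqrt R$. This function of $u$ is increasing and concave, so Jensen's inequality applies.\qed
\end{proof}

\section{Lower bounds}
We consider randomized adaptive methods that know $b$, $L$ and $\rho$ and have unlimited computing power. A \emph{subproblem method} learns about $A$ through calls $\alpha\mapsto(\cG(\alpha),x(\alpha),\lambda(\alpha))$ with $\alpha>1$, in which any minimizer may be returned. It outputs a number $\alpha$. A \emph{matrix-free method} learns about $A$ through products with $A$ and $A^T$, and outputs a point $x$. A method is \emph{valid} if, on every $100$-regular instance with $n$ unknowns, it returns a global $\epsilon$-approximation solution with probability at least $2/3$. For $\chi=100$, both MF and BTD started from $\cI$ are valid. In this section $C$ and $c$ are absolute constants.

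\begin{thm}\label{thm:low}
There are $c,\sigma_0>0$ with the following property. Let $0<\epsilon\le\sigma\le\sigma_0$, and let $\rho$ be uniform on $[1,1+\sigma]$. For every valid method there are data $(A,b,L)$, $100$-regular for all $\rho\in[1,2]$, on which with probability at least $1/4$
\begin{enumerate}
\item[(a)] it makes at least $c\,\sigma^{-1/2}\log(2\sigma/\epsilon)$ calls, if it is a subproblem method and $n\ge5/\sqrt\epsilon$;
\item[(b)] it makes at least $c\,(\sigma\epsilon)^{-1/2}\log n$ products, if it is a matrix-free method and $n\ge\epsilon^{-52}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:tight}
Fix $\chi\ge100$, and let $\epsilon\le\sigma_0$ and $n$ be as above. The bounds of Corollary \ref{cor:avg}(ii) are optimal up to constant factors for all $\sigma\in[\epsilon,1]$. The bounds of Theorems \ref{thm:btd} and \ref{thm:mf} are optimal too: for $64/\sigma_0\le R\le1/\epsilon$, every valid method has expected cost at least $c\sqrt R\log(2/(R\epsilon))$, respectively $c\sqrt{R/\epsilon}\log n$, on some regular instance with $R_0(\rho)\le R$.
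\end{cor}
\begin{proof}
For the first claim use Theorem \ref{thm:low} with $\min\{\sigma,\sigma_0\}$ in place of $\sigma$. For the second take $\sigma=64/R$. By Proposition \ref{prop:weak}, the event $R_0(\rho)>R$ has probability at most $1/8$, which is less than $1/4$.\qed
\end{proof}

In the rest of this section $\sigma_0$ is sufficiently small.

\subsection{A family of instances}
We construct data with $\|A\|\le13$, $\|b\|=12$ and $A^Tb=0$, the last by appending a zero row to $A$ and supporting $b$ on it. The method receives $(A,b,L)/13$, so its tolerance in our units is $169\epsilon$. Let $S=144I-A^TA$ and $s=\sqrt\rho$. For a unit vector $u$,
\begin{equation}\label{ray}
F(\sqrt{\alpha-1}\,u)=144-(1-1/\alpha)\big(u^TSu-\alpha\rho\|Lu\|^2\big).
\end{equation}
Minimizing over $\alpha\ge1$ gives
\begin{equation}\label{Psi}
v=144-\Psi(s)^2,\qquad\Psi(s):=\max_{\|u\|=1}\Big\{\sqrt{(u^TSu)_+}-s\|Lu\|\Big\},
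\end{equation}
whenever $\Psi(s)>0$, with $\alpha^*=1+\Psi(s)/(s\|Lu\|)$ at a maximizer $u$. If the singular values of $L$ lie in $[1.9,3.1]$ and $1\le\Psi(s)\le5$, the scaled instance is $100$-regular. Indeed, $\alpha^*\in[1.2,4]$ and $100(1.9/13)^2>2$.

For $\omega\in[2,3]$ let $a(\omega)=4+\omega-\sigma(3-\omega)^2/2$. For $\rho\in[1,1+\sigma]$, completing the square gives
\begin{equation}\label{env}
a(\omega)-s\omega=\psi-\frac\sigma2(\omega-\bar\omega)^2,\qquad\bar\omega:=3-\frac{s-1}{\sigma}\in[2.5,3],
\end{equation}
where $\psi=a(\bar\omega)-s\bar\omega\in[3.9,4]$. Our instances approximate this envelope, which is nearly flat in $\omega$ for every $\rho$ in the window.

\subsection{Subproblem methods}
We prove Theorem \ref{thm:low}(a). Let $\omega_1,\dots,\omega_n$ be the uniform grid on $[2,3]$. Its mesh is at most $\sqrt\epsilon/4$. The base instance has $L={\rm diag}(\omega_i)$ and $S={\rm diag}(a(\omega_i)^2)$. It is regular for all $\rho\in[1,2]$, since $3\le\Psi\le4$.

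Fix $\rho\in[1,1+\sigma]$. By (\ref{Psi}) and (\ref{env}), $v\ge144-\psi^2$. By (\ref{ray}), a call at $\alpha$ is answered by a coordinate maximizing $Y_i-\alpha X_i$, where $X_i=\rho\omega_i^2$ and $Y_i=S_{ii}$. We break ties by the least index. The points $(X_i,Y_i)$ lie on the graph of a function with bounded second derivative. Its slope at $X=\rho\omega^2$ is $\beta(\omega)=a(\omega)a'(\omega)/(\rho\omega)$, and $\beta'\le-1/3$.

Consider an index $i$ with $t_i:=\bar\omega-\omega_i\in[\sqrt\epsilon,1/4]$, and put $w_i=\sqrt{\sigma t_i^2+\epsilon}$. Define the $i$th alternative instance by raising $S_{ii}$ to $(\psi+s\omega_i+100\epsilon)^2$. It is regular at $\rho$, and its optimal value is at most $144-\psi^2-700\epsilon$. By (\ref{env}), $Y_i$ has increased by at most $Cw_i^2$. If coordinate $i$ is now a maximizer at $\alpha$, Taylor's formula gives
\[
(\beta(\omega_i)-\alpha)(X_j-X_i)\le Cw_i^2+C(X_j-X_i)^2\quad\hbox{for all }j.
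\]
There are grid points $\omega_j$ on both sides of $\omega_i$ at distance between $w_i/4$ and $w_i/2$. Hence $\alpha$ lies in $J_i:=\{\alpha:|\alpha-\beta(\omega_i)|\le Cw_i\}$. Outside $J_i$ the two instances give the same answers, and no $\alpha\notin J_i$ is a correct output for the alternative.

Select indices greedily, increasing $t_i$ by about $C'w_i$ each time, where $C'$ is a large constant. As $\sigma_0$ is small, $w_i$ at most doubles in one step. So the selected intervals $J_i$ are disjoint, and their number is
\[
\nu\ge c\int_{\sqrt\epsilon}^{1/4}\frac{dt}{\sqrt{\sigma t^2+\epsilon}}\ge c\,\sigma^{-1/2}\log(2\sigma/\epsilon).
\]
Count the output as one more call. Suppose the method stops on the base instance within $\nu/20$ calls with probability more than $3/4$. Then for some selected $i$ it stops without touching $J_i$ with probability more than $0.7$. On the $i$th alternative it behaves identically and fails, contradicting validity. This holds for each $\rho$ in the window, which proves (a).

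\subsection{Two lemmas on Gaussian matrices}
Let $m$ be a large integer, $\delta=1/m$, and let $N\ge m^{100}$ be a multiple of $m$. Split the coordinates of $\mathbb R^N$ into $m$ equal groups, with orthogonal projections $\Pi_1,\dots,\Pi_m$. Fix an integer $1\le r\le m$, and put $\kappa=300$ and $\Sigma_j=I+\kappa(\Pi_j-\delta I)$. We compare two laws of an $N\times N$ matrix $W$.
\begin{itemize}
\item Under $\PP_0$ the entries are independent $\mathcal N(0,1/N)$.
\item Under $\PP_1$ we draw $j$ uniformly from $\{1,\dots,r\}$, then $w\sim\mathcal N(0,\Sigma_j)$, and independently $W_0\sim\PP_0$. We set $\hat w=w/\|w\|$ and $W=W_0(I-(1-\delta)\hat w\hat w^T)$.
\end{itemize}
The symbol $o(1)$ refers to $m\to\infty$, uniformly in the other parameters. Under both laws $\|W\|\le3$ with probability $1-O(e^{-cN})$. By Chebyshev's inequality, with $\PP_1$-probability $1-o(1)$,
\begin{equation}\label{plant}
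\|W\hat w\|^2\le2\delta^2,\qquad m\|\Pi_j\hat w\|^2\ge298 .
\end{equation}
The first lemma shows that under $\PP_0$ there is no such vector.

\begin{lem}\label{lem:null}
With $\PP_0$-probability $1-O(m^3/N)$, for all $x\in\mathbb R^N$ and all $j$,
\begin{equation}\label{null}
\|\Pi_jx\|^2\le4\delta\|x\|^2+4\|x\|\,\|Wx\| .
\end{equation}
\end{lem}
\begin{proof}
Gordon's comparison theorem, in the form of \cite[Theorem 3]{TOH15}, states that for continuous $\varphi$ and independent standard normal vectors $y,z\in\mathbb R^N$,
\[
\PP_0\Big(\min_{\|x\|=1}\{\|Wx\|+\varphi(x)\}<-\delta\Big)\le2\,\PP\Big(\min_{\|x\|=1}\Big\{\frac{\|y\|-z^Tx}{\sqrt N}+\varphi(x)\Big\}\le-\delta\Big).
\]
Take $\varphi(x)=-t^2/4$, where $t=\|\Pi_jx\|$. With probability $1-O(m^2/N)$, the norms of $y$, $\Pi_jz$ and $(I-\Pi_j)z$, divided by $\sqrt N$, differ from $1$, $\sqrt\delta$ and $\sqrt{1-\delta}$ by less than $\delta/6$. The expression minimized on the right then exceeds
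\[
1-t\sqrt\delta-\sqrt{(1-t^2)(1-\delta)}-\frac\delta2-\frac{t^2}4\ge\frac{(t-\sqrt\delta)^2}2-\frac\delta2-\frac{t^2}4\ge-\delta .
\]
A union bound over $j$ finishes the proof.\qed
\end{proof}

The second lemma says that each of the $r$ possible groups must be paid for separately.

\begin{lem}\label{lem:test}
Let $m$ be sufficiently large and $T\le rm\log N/(2000\kappa^2)$. If an event $\mathcal A$ is decided by a randomized algorithm from at most $T$ adaptive products with $W$ and $W^T$, then $\PP_0(\mathcal A)\le\PP_1(\mathcal A)+1/10$.
\end{lem}
\begin{proof}
We may condition on the random seed. We will show that, with $\PP_0$-probability $1-o(1)$, the likelihood ratio of the observations is at least $0.95-o(1)$. This implies the lemma. Put $\gamma=N^{-1/3}$, $\tau=m^2-1$ and $\theta=1-\delta^2$. Note that $m\le N^{0.01}$ and $T\le N^{0.03}$.

\emph{Step 1: the observations.} By orthogonalizing and adding queries, we may assume that round $t=1,\dots,T$ asks for $Wq_t$ and then for $W^Tp_t$, where $Q_t=[q_1\cdots q_t]$ and $P_t=[p_1\cdots p_t]$ have orthonormal columns. The new information in round $t$ is
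\[
y_t=(I-P_{t-1}P_{t-1}^T)Wq_t,\qquad z_t=(I-Q_tQ_t^T)W^Tp_t .
\]
Under $\PP_0$, induction and rotational invariance show that, given the past, these vectors are centered Gaussian with covariances $(I-P_{t-1}P_{t-1}^T)/N$ and $(I-Q_tQ_t^T)/N$. They also show that the unobserved part $(I-P_tP_t^T)W(I-Q_tQ_t^T)$ is distributed as the same compression of an independent copy of $W$.

Write $P=P_T$, $Q=Q_T$, $Y=[y_1\cdots y_T]$, $Z=[z_1\cdots z_T]$ and $B=P^TY$. Then $B$ is lower triangular, $Q^TZ$ is strictly lower triangular, and
\begin{equation}\label{known}
P^TW=Z^T+BQ^T,\qquad(I-PP^T)WQ=(I-PP^T)Y .
\end{equation}
Consider the entries of $Y^TY-I$ and $mZ^T\Pi_jZ-I$, and the numbers $q_i^T\Pi_jz_t$ with $i\le t$, for all $j\le m$. There are $O(mT^2)$ of them, each with second moment $O(m/N)$. With probability $1-O(m^2T^4/(N\gamma^2))=1-o(1)$, all are at most $\gamma/T$ in absolute value. Fix observations with this property. Then $Y^TY$ and all $mZ^T\Pi_jZ$ are within $\gamma$ of $I$ in norm. So is $Z^T\Sigma_jZ$, a convex combination of the latter matrices.

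\emph{Step 2: most groups receive little attention.} Define
\[
X=\theta BQ^TZ,\qquad X_j=\theta BQ^T(\Pi_j-\delta I)Z .
\]
Since $\sum_j\Pi_j=I$ and $\theta(1+\gamma)\le1$,
\[
XX^T+m\sum_{j=1}^mX_jX_j^T=\theta^2BQ^T\Big(m\sum_{j=1}^m\Pi_jZZ^T\Pi_j\Big)QB^T\preceq I .
\]
In particular $X$ is a strictly lower triangular contraction. So $K=(I+X)^{-1}$ has unit diagonal and $\|K\|\le T$. Moreover $K(I-XX^T)K^T=K+K^T-I$. Taking traces gives
\begin{equation}\label{budget}
m\sum_{j=1}^m\|KX_j\|_{\rm F}^2\le T .
\end{equation}
Hence at least $95\%$ of the indices $j\le r$ satisfy $\kappa^2\|KX_j\|_{\rm F}^2\le20\kappa^2T/(rm)\le0.01\log N$. Fix such a $j$.

By Step 1, $X_j$ is within $\gamma$, in Frobenius norm, of a strictly lower triangular matrix $X_j'$. Let $E=\kappa KX_j'$, so that $\|E\|_{\rm F}^2\le0.01\log N+o(1)$. The squared singular values of $I+E$ have product $1$ and sum $T+\|E\|_{\rm F}^2$. Applying $u\le e^{u-1}$ to all but the smallest gives Carleman's bound $\|(I+E)^{-1}\|^2\le\exp(1+\|E\|_{\rm F}^2)$. Thus $M_0=I+X+\kappa X_j'=(I+X)(I+E)$ has determinant $1$, and $\|M_0^{-1}\|=O(N^{0.035})$. Put
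\[
J=(Z^T\Sigma_jZ)^{1/2},\quad U=\Sigma_j^{1/2}ZJ^{-1},\quad V=\theta\Sigma_j^{1/2}QB^T,\quad M=I+V^TU .
\]
Then $U^TU=I$, $\|V\|=O(1)$, and $M=I+(X+\kappa X_j)J^{-1}$ is within $O(\gamma)$ of $M_0$. Since $T\gamma N^{0.035}=o(1)$,
\begin{equation}\label{Minv}
\|M^{-1}\|=O(N^{0.035}),\qquad\det M=1+o(1).
\end{equation}

\emph{Step 3: the likelihood ratio for a fixed hidden vector.} Given $\hat w$, the density of $\PP_1$ relative to $\PP_0$ is $m^N\exp(-N\tau\|W\hat w\|^2/2)$. The likelihood ratio $\Lambda$ of the observations is its conditional expectation under $\PP_0$. Let $\bar q=\sqrt NQ^T\hat w$, $\bar z=\sqrt NZ^T\hat w$ and $u=\theta\|\bar q\|^2/N$. The unobserved part of $W\hat w$ is centered Gaussian with covariance $(1-\|\bar q\|^2/N)(I-PP^T)/N$. Integrating it out and using (\ref{known}), we find
\[
\log\Lambda=T\log m-\frac{N-T}2\log(1-u)-\frac\tau2\|\bar z+B\bar q\|^2-\frac{\theta(\|Y\bar q\|^2-\|B\bar q\|^2)}{2(1-u)} .
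\]
Suppose $\|\bar q\|=O(N^{0.1})$. Then $-(N-T)\log(1-u)=\theta\|\bar q\|^2+o(1)$, and the last fraction equals $\theta(\|\bar q\|^2-\|B\bar q\|^2)/2+o(1)$. The terms in $\|\bar q\|^2$ cancel, and completing the square gives
\[
\log\Lambda=T\log m+\tfrac12\|\bar z\|^2-\tfrac12m^2\|\bar z+\theta B\bar q\|^2+o(1).
\]
Write $w=\Sigma_j^{1/2}\xi$ with $\xi$ standard normal, and $\varrho=\sqrt N/\|w\|$. Then $\bar z=\varrho JU^T\xi$ and $\theta B\bar q=\varrho V^T\xi$. Let
\[
\Omega=\{\xi:\ \|U^T\xi\|\le N^{0.1},\ \|Q^Tw\|\le N^{0.1},\ |\varrho-1|\le\gamma\}.
\]
On $\Omega$, replacing $\varrho$ by $1$ and $J$ by $I$ changes the last expression for $\log\Lambda$ by $O(m^2\gamma N^{0.2})=o(1)$. Define the linear map $\Gamma=I-UU^T+mU(U+V)^T$. Uniformly on $\Omega$, we have shown that
\begin{equation}\label{LR}
\Lambda\,e^{-\|\xi\|^2/2}=(1+o(1))\,m^Te^{-\|\Gamma\xi\|^2/2}.
\end{equation}

\emph{Step 4: integration over the hidden vector.} The map $\Gamma$ is block triangular with respect to the range of $U$ and its orthogonal complement, so $\det\Gamma=m^T\det M$. By (\ref{Minv}) and (\ref{LR}),
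\[
\mathbb E_\xi\Lambda\ge(1-o(1))\,\PP(\Gamma^{-1}\zeta\in\Omega),
\]
where $\zeta$ is standard normal. With $\zeta_\perp=(I-UU^T)\zeta$ we have
\[
\Gamma^{-1}\zeta=\zeta_\perp+UM^{-1}(\delta U^T\zeta-V^T\zeta_\perp).
\]
Hence $\mathbb E\|\Gamma^{-1}\zeta-\zeta\|^2=O(TN^{0.07})=O(N^{0.1})$. The vectors $U^T\zeta$ and $Q^T\Sigma_j^{1/2}\zeta$ have mean square $O(T)$, and $\|\Sigma_j^{1/2}\zeta\|^2$ has mean $N$ and variance $O(N)$. Markov's inequality now gives $\PP(\Gamma^{-1}\zeta\in\Omega)=1-o(1)$. So $\mathbb E_\xi\Lambda\ge1-o(1)$ for at least $95\%$ of the indices $j\le r$. Averaging over $j$ proves the claim.\qed
\end{proof}

\subsection{Matrix-free methods}
We prove Theorem \ref{thm:low}(b). Take $m=\lfloor\epsilon^{-1/2}/40\rfloor$ and $r=\lfloor10^{-4}\sigma^{-1/2}\rfloor\ge1$. Let $N$ be the largest multiple of $m$ with $(m+1)^2N\le n$. Then $r\delta\le0.01$ and $N\ge\max\{m^{100},\sqrt n\}$.

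\emph{The instance.} It is a direct sum of blocks $k=0,\dots,m$. A vector in one block is written $u=(u_1,\dots,u_m,y)$, with all components in $\mathbb R^N$. Define a matrix $L'$ and a symmetric matrix $E$ by
\begin{align*}
L'u&=\Big(2r\delta u_2,\ \dots,\ 2r\delta u_m,\ 0,\ \sum_{j\le r}j\delta\,\Pi_jy\Big),\\
u^TEu&=120\delta^2\|u_1\|^2+\delta^2\|y\|^2-2\delta^{3/2}\sum_{j\le r}y^T\Pi_ju_1 .
\end{align*}
Then $\|L'\|\le2r\delta$ and $\|E\|\le1$. Let
\[
\omega_k=2+k\delta,\qquad s_k=1+\sigma(3-\omega_k),\qquad\psi_k=a(\omega_k)-s_k\omega_k\in[3.9,4],
\]
and put $L_k=\omega_kI+L'$ and $D_k=\psi_kI+s_kL_k$. Given $N\times N$ matrices $W^{(0)},\dots,W^{(m)}$, define
\[
A_ku=\big(W^{(k)}u_1,\ (144I-D_k^TD_k+E)^{1/2}u\big).
\]
The square root exists because $\|D_k\|\le8$. On the leftover coordinates take $S=0$ and $L=2I$. A product with $A$ or $A^T$ requires just one product with each $W^{(k)}$ or its transpose.

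Let $S_k$ and $\Psi_k$ refer to block $k$. For fixed $\alpha$, minimizing (\ref{ray}) is a block diagonal eigenvalue problem, so $\Psi=\max_k\Psi_k$ when this maximum is positive. For a unit vector $u$ in block $k$,
\begin{gather}
u^TS_ku=(\psi_k+s_k\|L_ku\|)^2-\mathcal D(u),\label{defect}\\
\mathcal D(u):=\min_{\omega>0}\frac{\psi_ks_k}{\omega}\|(L_k-\omega I)u\|^2+\|W^{(k)}u_1\|^2+u^TEu.\nonumber
\end{gather}
The minimum is attained at $\omega=\|L_ku\|\in[1.9,3.1]$, and on this range $1\le\psi_ks_k/\omega\le3$.

If all $\|W^{(k)}\|\le3$, the instance is regular for every $\rho\in[1,2]$. Indeed, $\|A\|^2\le9+145$. The bound $\mathcal D\ge-1$ gives $\Psi\le5$. A unit vector with $u_1=0$ has $u^TS_ku\ge5.8^2-1$, which gives $\Psi\ge1$.

\emph{A block without a hidden vector.} Suppose $W=W^{(k)}$ satisfies (\ref{null}). In $\mathcal D(u)$ keep only the $y$-component of $(L_k-\omega I)u$, and minimize over $y$ with $\omega$ fixed. With $t=(\omega-\omega_k)/\delta$ we obtain
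\[
\mathcal D(u)\ge\|Wu_1\|^2+120\delta^2\|u_1\|^2-\delta\sum_{j\le r}\frac{\|\Pi_ju_1\|^2}{1+(j-t)^2}.
\]
Since $\sum_j(1+(j-t)^2)^{-1}\le1+\pi<5$, (\ref{null}) yields $\mathcal D(u)\ge(\|Wu_1\|-10\delta\|u_1\|)^2\ge0$. By (\ref{defect}),
\begin{equation}\label{no}
\Psi_k(s_k)\le\psi_k .
\end{equation}

\emph{A block with a hidden vector.} Suppose $W^{(k)}$ satisfies (\ref{plant}). Let $t=j/(2r)\le1/2$, $\beta=m\|\Pi_j\hat w\|^2\ge298$ and
\[
u=(\hat w,\ t\hat w,\ \dots,\ t^{m-1}\hat w,\ \sqrt m\,\Pi_j\hat w).
\]
For $\omega=\omega_k+j\delta$, only the $m$th component of $(L_k-\omega I)u$ is nonzero, and its norm is at most $2^{1-m}\le\delta$. Since $\|u\|^2\le2+\beta$,
\[
\mathcal D(u)\le(3+2+120-\beta)\delta^2\le-\delta^2\|u\|^2/2 .
\]
We normalize $u$ and use (\ref{defect}) with $\psi_k+s_k\|L_ku\|\le7.5$. This gives
\begin{equation}\label{yes}
\Psi_k(s_k)\ge\psi_k+\delta^2/32 .
\end{equation}

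\emph{The gap at a given parameter.} Fix $\rho\in[1,1+\sigma]$ and put $d_k=|\omega_k-\bar\omega|$, so that $|s-s_k|=\sigma d_k$. For unit $u$, $\|L_ku\|$ is within $2r\delta$ of $\omega_k$. Hence (\ref{Psi}) and (\ref{env}) give
\[
\Big|\Psi_k(s)-\big(\Psi_k(s_k)-\psi_k\big)-\psi+\frac\sigma2d_k^2\Big|\le2r\delta\sigma d_k .
\]
If all blocks satisfy (\ref{no}), then $\Psi(s)\le\psi+2\sigma r^2\delta^2\le\psi':=\psi+\delta^2/1000$. So $F\ge144-\psi'^2$ everywhere. Now fix $k$ with $d_k\le\delta$. If this block satisfies (\ref{yes}), then $\Psi(s)\ge\psi'+\delta^2/40$. As $\psi'\ge3$ and $\delta^2\ge1600\epsilon$, we then have $v\le144-\psi'^2-240\epsilon$.

\emph{The reduction.} Draw all matrices other than $W^{(k)}$ independently from $\PP_0$, and regard them as part of the random seed. Let $T=\lfloor rm\log N/(2000\kappa^2)\rfloor\ge c(\sigma\epsilon)^{-1/2}\log n$. Let $\mathcal A$ be the event that the method stops after fewer than $T$ products and outputs a point $x$ with $F(x)\ge144-\psi'^2$. One more product evaluates $F(x)$, so Lemma \ref{lem:test} applies to $\mathcal A$.

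If $W^{(k)}\sim\PP_1$, then with probability $1-o(1)$ the instance is regular and such an output is wrong. Thus $\PP_1(\mathcal A)\le1/3+o(1)$, and so $\PP_0(\mathcal A)\le0.44$. If all $m+1$ matrices have law $\PP_0$, then with probability $1-o(1)$ they all satisfy (\ref{null}) and have norm at most $3$. In that case every output has $F(x)\ge144-\psi'^2$. Hence, with probability at least $1/2$, the matrices have these properties and the method makes at least $T$ products. This law of the data does not depend on $\rho$. Averaging over $\rho$ and then fixing a suitable realization of the matrices proves (b), and completes the proof of Theorem \ref{thm:low}.

\section{Conclusions}
For regular instances, the price of nonconvexity in (P) is the factor $\sqrt R$, where $R$ measures how straight the L-curve is near the chosen parameter. For arbitrary data this factor is bounded outside a small set of parameters. There BTD needs $O(\log(1/\epsilon))$ subproblems, and a global solution can be found within the standard bound on products for one subproblem. On average over a window of parameters, BTD is optimal among subproblem methods and Algorithm MF is optimal among matrix-free methods.

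These results account for iteration counts that grow slowly with the accuracy and have no explicit dependence on the dimension. They do not predict the specific number twenty, since our constants depend on $\chi$ and have not been optimized. It remains open to find the sharp dependence on $\chi$, and to extend the lower bound on products to dimensions closer to $1/\epsilon$.

\begin{thebibliography}{99}
\bibitem{BB06} Beck, A., Ben-Tal, A.: On the solution of the Tikhonov regularization of the total least squares problem. SIAM J. Optim. 17, 98--118 (2006)
\bibitem{Bi16} Bienstock, D.: A note on polynomial solvability of the CDT problem. SIAM J. Optim. 26 (2016)
\bibitem{CD18} Carmon, Y., Duchi, J.C.: Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In: NeurIPS (2018)
\bibitem{DEM26} Derezi\'nski, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)
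\bibitem{DL11} Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139 (2011)
\bibitem{DK94} Du, K., Kearfott, R.B.: The cluster problem in multivariate global optimization. J. Global Optim. 5 (1994)
\bibitem{GV80} Golub, G.H., Van Loan, C.F.: An analysis of the total least squares problem. SIAM J. Numer. Anal. 17 (1980)
\bibitem{HJL91} Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. Math. Oper. Res. 16 (1991)
\bibitem{HO93} Hansen, P.C., O'Leary, D.P.: The use of the L-curve in the regularization of discrete ill-posed problems. SIAM J. Sci. Comput. 14 (1993)
\bibitem{HK16} Hazan, E., Koren, T.: A linear-time algorithm for trust region problems. Math. Program. 158 (2016)
\bibitem{HK17} Ho-Nguyen, N., K{\i}l{\i}n\c{c}-Karzan, F.: A second-order cone based approach for solving the trust-region subproblem and its variants. SIAM J. Optim. 27 (2017)
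\bibitem{KW92} Kuczy\'nski, J., Wo\'zniakowski, H.: Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13 (1992)
\bibitem{LV13} Lampe, J., Voss, H.: Large-scale Tikhonov regularization of total least squares. J. Comput. Appl. Math. 238 (2013)
\bibitem{MS83} Mor\'e, J.J., Sorensen, D.C.: Computing a trust region step. SIAM J. Sci. Stat. Comput. 4 (1983)
\bibitem{Ne04} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
\bibitem{NN26} Nguyen, V.-B., Nguyen, T.N.: Solving the Tikhonov regularization of the total least squares problem by matrix simultaneous diagonalization via congruence. arXiv:2610.22880 (2026)
\bibitem{SER18} Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: STOC (2018); arXiv:1804.01221
\bibitem{ST04} Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004)
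\bibitem{TOH15} Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. In: COLT (2015)
\bibitem{WX17} Wang, J., Xia, Y.: A linear-time algorithm for the trust region subproblem based on hidden convexity. Optim. Lett. 11 (2017)
\bibitem{WX19} Wang, L.-F., Xia, Y.: A linear-time algorithm for globally maximizing the sum of a generalized Rayleigh quotient and a quadratic form on the unit sphere. SIAM J. Optim. 29 (2019)
\bibitem{XWY18} Xia, Y., Wang, L., Yang, M.: A fast algorithm for globally solving Tikhonov regularized total least squares problem. arXiv:1810.11972 (2018)
\bibitem{YXWP18} Yang, M., Xia, Y., Wang, J., Peng, J.: Efficiently solving total least squares with Tikhonov identical regularization. Comput. Optim. Appl. 70 (2018)
\end{thebibliography}
\end{document}
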